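\documentclass[11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\card}{card}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\title[Reading a single trajectory on fresh ground]{Random walks in random environment:\\
Reading a single trajectory on fresh ground}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small Consider a random walk in an iid random environment on
a countable group, and assume that it almost surely visits infinitely many
sites. Adelman and Enriquez showed that one trajectory almost surely determines
a family of moments of the environment, and through them the law of the walk.
It also determines the law of the environment if at most one possible step
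rules out a return. We give a short proof of their theorem in full generality.
It uses one elementary law of large numbers, a shortest-path tree and the
pigeonhole principle.}

\bigskip
\section{Introduction}

Imagine that you watch one run of a random walk in an iid random environment,
and that you want to know the probability that a new run, in a new environment,
would begin with a given finite path. You cannot restart the walk. What can you
do instead?

You can wait for a moment when the path, drawn from the current position, would
use only sites never visited before. As far as this path is concerned, the walk
\emph{has} then been restarted. If such moments keep coming, the desired
probability is an observable frequency. For some paths they do not keep coming.
We show that, when the walk visits infinitely many sites, the other paths are
enough.

This gives a proof of the main theorem of Adelman and Enriquez \cite{AE},
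restated below as Theorem 1. Their proof views the process as an edge-oriented
reinforced random walk, after Enriquez and Sabot \cite{ES}. It establishes a
zero-one law for the set of sites displaying a given history, and then shows,
by building a second process with the same law, that the steps taken after
given histories are independent. Later statistical work includes the maximum
likelihood estimator of Comets, Falconnet, Loukianov, Loukianova and Matias
\cite{CFLLM} and the moment estimators of Diel and Lerasle \cite{DL}. Both rely
on a branching process specific to nearest-neighbour walks on $\Z$. For the
general statement we know of no earlier proof other than that of \cite{AE}.

The argument below needs neither the reinforced walk, nor the zero-one law, nor
the independence result. Its only limit theorem is the convergence of the
frequencies just described (Proposition 1), which follows from a variance
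bound. A deterministic construction (Proposition 2) then writes each ratio of
successive moments as a ratio of two such frequencies. No ellipticity is
assumed, and the set of possible steps may be infinite.

One idea is retained from the proof of Proposition 3 in \cite{AE}: stop the
walk when it first meets a translate of a finite set, and prescribe its next
moves inside that translate. Sampling at previously unvisited sites also
appears in Gantert and Nagel \cite{GN}, where one observes the transition
probabilities along the walk instead of its positions.

\section{Framework and notations}

Let $G$ be a countable group, with an enumeration fixed once and for all. We
write it additively, but it need not be Abelian.

\subsection{The walk and its possible steps}

The environments $\nu(x)=(\nu(x,e))_{e\in G}$, $x\in G$, are iid random
probability vectors on $G$ with law $\mu$. We abbreviate $\nu(0,e)$ to $\nu_e$.
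Given the environments, $X=(X_n)_{n\ge0}$ is the Markov chain that starts at $0$
and goes from $x$ to $x+e$ (``takes the step $e$'') with probability
$\nu(x,e)$. We write $\P$ and $\E$ for probability and expectation with respect
to both the environment and the walk; the law of $X$ under $\P$ is the
\emph{annealed} law. Put $\F_n:=\sigma(X_0,\dots,X_n)$ and
$S:=\{X_n\,|\,n\ge0\}$.

As in \cite{AE}, the set of possible steps is split according to whether a
return remains possible:
\begin{align*}
E&:=\{e\in G\,|\,\E[\nu_e]>0\},\\
R&:=\{r\in E\,|\,r+e_1+\dots+e_n=0\text{ for some }n\ge1
      \text{ and }e_1,\dots,e_n\in E\},\\
T&:=E\setminus R.
\end{align*}
If $0\in E$, then $0\in R$. Since $G$ is countable, almost surely $\nu_g=0$ for
all $g\notin E$, and all the steps of $X$ belong to $E$.

\subsection{Words and histories}

A \emph{word} is a finite sequence of elements of $G$, and concatenation of
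words is written by juxtaposition. The \emph{moment} of $w=w_1\dots w_l$ is
$$M(w):=\E[\nu_{w_1}\cdots\nu_{w_l}],$$
the empty word having moment $1$. We call $w$ \emph{admissible} if its letters
are in $E$ and all of them, except possibly the last, are in $R$.

A word $s=s_1\dots s_L$ can also be \emph{drawn from} a site $y$. This produces
the path $y_0=y$, $y_i=y_{i-1}+s_i$ ($1\le i\le L$), whose \emph{departure
sites} are $y_0,\dots,y_{L-1}$. The \emph{history} $h_x$ of a site $x$ in this
path is the word formed by the successive steps taken from $x$.

Let $p(s)$ be the probability that the first $L$ steps of $X$ form the word
$s$. Then
\begin{equation}\label{prod}
p(s)=\prod_{x\in G}M(h_x).
\end{equation}
Indeed, for $y=0$ we have $p(s)=\E[\prod_i\nu(y_{i-1},s_i)]$, and it suffices
to group the factors by site. Another choice of $y$ only relabels the sites.
This standard formula also underlies \cite{ES}.

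\subsection{Fresh times}

\begin{defi}
Let $s$ be a nonempty word. A time $n$ is {\rm fresh} for $s$ if, when $s$ is
drawn from $X_n$, none of its departure sites belongs to
$\{X_0,\dots,X_{n-1}\}$. The word $s$ is {\rm visible} if infinitely many times
are fresh for it.
\end{defi}

Both notions refer to the trajectory alone. We shall not need to know the
probability that a given word is visible.

\section{Tools}

\subsection{The frequency of a visible word}

We say that the walk \emph{follows $s$ at time $n$} if its steps from time $n$
on begin with the word $s$.

\begin{prop}
Almost surely, for every visible word $s$, with fresh times
$\tau_1<\tau_2<\cdots$,
$$\frac1k\card\{i\le k\,|\,\text{the walk follows $s$ at time $\tau_i$}\}
\longrightarrow p(s)\qquad\text{as }k\to\infty.$$
\end{prop}

\begin{proof}
There are countably many words, so we may fix $s$, of length $L\ge1$. Let $B_n$
be the event that the walk follows $s$ at time $n$. Whether $n$ is fresh
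depends only on the word $u$ formed by the first $n$ steps. If it is fresh, the
two portions of the path $us$ have no departure site in common, and
\eqref{prod} gives $p(us)=p(u)p(s)$. Thus
\begin{equation}\label{restart}
\P(B_n\,|\,\F_n)=p(s)\quad\text{on the event }\{n\text{ is fresh for }s\}.
\end{equation}

Put $Z_i:=1_{B_{\tau_i}}-p(s)$ if there is an $i$-th fresh time $\tau_i$, and
$Z_i:=0$ otherwise. Let $j\ge i+L$. On the event $\{\tau_j=n\}\in\F_n$ we have
$\tau_i+L\le n$, so $Z_i1_{\{\tau_j=n\}}$ is $\F_n$-measurable. By
\eqref{restart}, $\E[Z_iZ_j1_{\{\tau_j=n\}}]=0$, and summing over $n$ gives
$\E[Z_iZ_j]=0$.

We finish with Rajchman's classical argument. Since $|Z_i|\le1$, the averages
$A_k:=(Z_1+\dots+Z_k)/k$ satisfy $\E[A_k^2]\le2L/k$. Hence
$\E[\sum_mA_{m^2}^2]<\infty$, and $A_{m^2}\to0$ almost surely. For
$m^2\le k<(m+1)^2$ we have $|A_k|\le|A_{m^2}|+2/m$, so $A_k\to0$ almost surely.
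On the event that $s$ is visible, this is the claim.
\end{proof}

\subsection{Paths that isolate one moment}

We now look for a visible path that ends at a site with a prescribed history.
The next proposition offers finitely many candidates, one of which must work.

\begin{prop}
Let $w$ be a nonempty word with letters in $R$. From $E$ and $w$ alone one can
construct a finite set $K\subset G$ and nonempty words $s^y$, $y\in K$, with
the following properties.

\noindent{\rm(i)} For each $y\in K$ there is $c_y>0$ such that
$$p(s^y)=c_yM(w)\quad\text{and}\quad p(s^ye)=c_yM(we)\ \text{ for all }e\in G.$$

\noindent{\rm(ii)} For every trajectory with $S$ infinite, there is $y\in K$
such that $s^y$ and all the words $s^ye$, $e\in G$, are visible.
\end{prop}

\begin{proof}
Let $d(z)\le\infty$ be the least number of steps in $E$ that lead from $z$ to
$0$. When $0<d(z)<\infty$, let $f(z)$ be the first element of $E$ such that
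$d(z+f(z))=d(z)-1$. A path that starts at $z$ and always takes the step
indicated by $f$ reaches $0$ after $d(z)$ steps. Stop it there, call it the
\emph{route} from $z$, and let $a(z)$ be the word of its steps. The word $a(0)$
is empty.

Write $w=r_1\dots r_l$. Each $d(r_i)$ is finite because $r_i\in R$. Let $K$
consist of all the sites on the routes from $r_1,\dots,r_l$, endpoints
included. This finite set contains $0$, and it contains the route from each of
its points. For $y\in K$, put
$$s^y:=a(y)\;r_1\,a(r_1)\;r_2\,a(r_2)\;\dots\;r_l\,a(r_l).$$
Drawn from $y$, this word stays in $K$ and ends at $0$.

(i) In this path the history of $0$ is $w$. The history of any other $z\in K$
consists of the single letter $f(z)$, repeated $k_z\ge0$ times, say. Appending
the step $e$ changes only the history of $0$, which becomes $we$. So
\eqref{prod} gives both identities, with
$$c_y=\prod_{z\in K\setminus\{0\}}\E\big[\nu_{f(z)}^{k_z}\big].$$
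Each factor is positive, since $f(z)\in E$.

(ii) For $x\in S$, the trajectory meets $x+K$, because $0\in K$. Let $n(x)$ be
the first time it does so. Since $S$ is infinite and $K$ is finite, there is
one $y\in K$ such that $X_{n(x)}=x+y$ for infinitely many $x$. These positions
are distinct, hence so are the corresponding times $n(x)$. Drawn from $x+y$,
the words $s^y$ and $s^ye$ have all their departure sites in $x+K$, which is
not visited before time $n(x)$. All these times are therefore fresh for them.
\end{proof}

\section{Reading the trajectory}

\subsection{The theorem of Adelman and Enriquez}

To say that a single trajectory \emph{determines} a quantity means that the
quantity is almost surely equal to a measurable function of $X$, this function
being the same for all $\mu$.

\begin{theo}[{\cite[Theorem 1]{AE}}]
Assume that $S$ is almost surely infinite.

\noindent{\rm(a)} A single trajectory determines the sets $R$ and $T$ and all
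the moments
$$\E[\nu_{r_1}^{n_1}\cdots\nu_{r_k}^{n_k}]\quad\text{and}\quad
\E[\nu_{r_1}^{n_1}\cdots\nu_{r_k}^{n_k}\nu_t]
\qquad(r_i\in R,\ n_i\in\Z_+,\ t\in T).$$
Any environment distribution $\mu'$ that gives these moments the same values as
$\mu$ induces the same annealed law.

\noindent{\rm(b)} If $\card T\le1$, a single trajectory determines $\mu$.
\end{theo}

\begin{proof}
(a) The moments in question are the $M(w)$ with $w$ admissible. Take a
trajectory for which $S$ is infinite and the conclusion of Proposition 1 holds.
It gives us $p(s)$ for every visible word $s$.

A one-letter word $e$ is visible, since the first visit to any site is fresh
for it. So we know $M(e)=p(e)$ for all $e\in G$, and hence the sets $E$, $R$
and $T$.

A longer admissible word has the form $we$, where $w$ is nonempty with letters
in $R$. By induction on the length, we know $M(w)$. If $M(w)=0$, then
$M(we)=0$. Otherwise, take the first $y$ satisfying Proposition 2(ii). By
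Proposition 2(i), $p(s^y)>0$ and
\begin{equation}\label{ratio}
M(we)=M(w)\,\frac{p(s^ye)}{p(s^y)},
\end{equation}
where everything on the right is known. This procedure makes no reference to
$\mu$. It is measurable, as it involves only countably many limits and choices
of a first element.

Now let $\mu'$ be as in the statement, with path probabilities $p'$. In a path
with steps in $E$, every history is admissible: each step from a site, except
possibly the last, is followed by a return to that site, and so belongs to $R$.
By \eqref{prod}, $p'=p$ on $E^L$ for every $L$. These values add up to $1$, so
both $p$ and $p'$ vanish on the other words of length $L$. The two annealed
laws are thus equal.

(b) By (a) we know all the joint moments of $(\nu_r)_{r\in R}$. They determine
its law, because polynomials are dense in the continuous functions on the
compact metrizable space $[0,1]^R$ (Stone--Weierstrass). The other coordinates
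are almost surely functions of these: $\nu_g=0$ for $g\notin E$, and
$\nu_t=1-\sum_{r\in R}\nu_r$ if $T=\{t\}$.
\end{proof}

\subsection{An example}

Let $G=\Z$ and $E=\{+1,-1\}$, write the two steps as $+$ and $-$, and suppose
that $X_n\to+\infty$. For the one-letter word $w=(-)$, the construction gives
$K=\{-1,0\}$, $s^0=({-}{+})$ and $s^{-1}=({+}{-}{+})$. The word $s^0$ is not
visible, since from some time on the site to the left of the walker has always
been visited already. But every time at which a new maximum is reached is fresh
for $s^{-1}$ and for its one-letter extensions. We have
$$p({+}{-}{+})=\E[\nu_+^2]\,\E[\nu_-],\qquad
p({+}{-}{+}{-})=\E[\nu_+^2]\,\E[\nu_-^2].$$
The unknown factor $\E[\nu_+^2]$ cancels in \eqref{ratio}, which yields
$\E[\nu_-^2]$.

\section{Remarks}

\subsection{The choice of routes}
The routes in Proposition 2 form a tree directed towards $0$, and this serves
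two purposes. Wherever the walk enters a translate of $K$, the tree leads it to
the root. Also, each site other than the root is asked for only one kind of
step. Arbitrary return paths could ask a site for two different steps $e$ and
$e'$, and without ellipticity $\E[\nu_e\nu_{e'}]$ may be zero.

\subsection{The zero-one law}
Proposition 3 of \cite{AE} was not used, but it follows from the above. Assume
that $S$ is almost surely infinite, and let $w$ be a nonempty word with letters
in $R$. If $M(w)=0$, then by \eqref{prod} almost surely no site ever has
history $w$. If $M(w)>0$, then by Propositions 1 and 2 the walk almost surely
follows some $s^y$ at infinitely many times that are fresh for it. Each time,
it ends up at a site whose history is exactly $w$. A site can be occupied only
once with a given history, so infinitely many sites display $w$.

\subsection{Scope}
The condition on $T$ in part (b) cannot simply be dropped, as Example 1 of
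\cite{AE} shows. That paper also extracts independent copies of the walk from
the observed trajectory. This is a separate result, which uses the independence
statement that we have bypassed, and we do not reprove it. Nor do we claim any
statistical efficiency for \eqref{ratio}; for rates of estimation in the
nearest-neighbour case on $\Z$, see \cite{DL}.

\end{document}
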